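# Limits of Pairwise Moments for Model Selection in Factor Copula Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how close to the Gaussian copula an equi-dependence factor copula can look when it is examined through pairs of variables. For every correlation in $(0,1)$, we construct a smooth family of additive one-factor models with log-concave densities that is Gaussian at $\delta=0$. Its trivariate copula moves at order $\delta$. Its bivariate copula is within Hellinger distance $O(\delta^4)$ of the Gaussian copula, and within $O(|\delta|^9)$ of its value at $-\delta$. No regular parametric family has an exponent larger than four. Consequently, for i.i.d. data, the worst-case threshold at which SMM-BIC with pairwise moments detects a departure from the Gaussian model is $(\log T/T)^{1/8}$, in any dimension. One additional trivariate moment restores $(\log T/T)^{1/2}$. Moreover, if pairwise moments are observed with any fixed multiple of $T^{-1/2}$ Gaussian noise, the Value-at-Risk of an equally weighted portfolio of three or more normal returns cannot be estimated from them faster than $T^{-1/18}$ at the usual levels.

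**Keywords** Factor Copula Model; Moment Selection; Higher-Order Identification; Lower Bound; Value-at-Risk

**JEL Classification** C38; C52; C58

## 1 Introduction

Factor copulas describe the dependence among many asset returns through a few latent variables. They are often used for quantities that involve all assets at once, such as the Value-at-Risk (VaR) of a portfolio. Their likelihood is rarely available, so they are commonly fitted to rank statistics of pairs of assets. The factor structure is then relied upon to carry the information from pairs to the portfolio.

Oh & Patton (2013, 2017) developed the simulated method of moments (SMM) for additive factor copulas. Krupskii & Genton (2018) studied the dependence properties of such models, and Mayer & Wied (2023) extended the estimation theory to exogenous covariates. Building on Andrews & Lu (2001), Duan, Manner & Wied (2019), henceforth DMW, proposed a criterion that selects the model and the moments together. They prove its consistency for a fixed data generating process under an identification assumption. They leave the choice of informative moments to the researcher, and they report that selection tends to improve with the dimension.

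We ask how much can be gained by choosing better pairwise moments or by adding assets. We work near the Gaussian model, which all of DMW's candidates nest. Our main contribution has three parts.

1. We construct a smooth one-parameter family of factor copulas whose bivariate margins are Gaussian up to $O(\delta^4)$, although portfolio VaR changes at order $\delta$. The sign of $\delta$ affects the bivariate margins only by $O(|\delta|^9)$.
2. We prove that four is the largest possible exponent among regular parametric families, at every correlation. One trivariate quantile dependence reduces it to one.
3. We derive the resulting sharp selection threshold, and a $T^{-1/18}$ lower bound for VaR estimation from slightly perturbed pairwise moments.

Our family has skewed idiosyncratic errors, so it is not among the six candidates that DMW estimate. It does belong to their general model, and it limits what can be guaranteed there.

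Section 2 fixes the setting. Section 3 discusses earlier work and states the construction and its sharpness. Section 4 gives the statistical consequences, and Section 5 concludes. Proofs are in the appendix.

## 2 Factor Copula Models and Pairwise Moments

### 2.1 The Model

After absorbing the common loading into the factor, the equi-dependence model is

$$X_i=Z+\epsilon_i,\qquad i=1,\dots,N. \tag{1}$$

Here $Z,\epsilon_1,\dots,\epsilon_N$ are independent, $Z$ has density $f_Z$, and each $\epsilon_i$ has density $f_\epsilon$. We write $f=(f_Z,f_\epsilon)$ and denote the copula of $X$ by $C_N[f]$. If $F$ is the distribution function of $X_i$, the *normal scores* are $U_i=\Phi^{-1}(F(X_i))$.

Fix $\rho\in(0,1)$. Let $f^0$ be the pair of centered normal densities with variances $\rho$ and $1-\rho$. This is the *n-n* model of DMW with $\rho=\beta^2/(1+\beta^2)$. We denote its copula by $G_N^\rho$, and the covariance matrix, distribution function and density of $X$ under it by $\Sigma$, $\Phi_N$ and $\phi_N$.

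We define $\mathrm{VaR}_\alpha$ as the $\alpha$-quantile of $N^{-1}\sum_iU_i$, the equally weighted portfolio with standard normal margins. The letter $K$ denotes positive constants that may change from line to line.

### 2.2 Dependence Measures and the Selection Criterion

We take the innovations as observed, so that there is no filtering error.

**Assumption 1** *The data are $T$ i.i.d. vectors with continuous margins and copula $C_N[f]$. Both $f$ and $N\ge2$ may depend on $T$.*

**Definition 1** *A vector of pairwise moments is*

$$\hat m_T=\binom N2^{-1}\sum_{i<j}\Gamma(\hat C_{ij}),$$

*where $\hat C_{ij}$ is the empirical copula of the pair $(i,j)$ and $\Gamma$ is a fixed $\mathbb R^r$-valued map that is Lipschitz in the supremum norm.*

Up to terms of order $1/T$, this covers the averaged Spearman's rho and quantile dependences of DMW. It also covers off-diagonal values of the copula. Trivariate moments are defined in the same way by averaging over triples.

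For a candidate with $|b|$ parameters and $|c|$ moments, the criterion of DMW is

$$MSC=J-(|c|-|b|)\kappa_T. \tag{2}$$

Here $J$ is $T$ times the minimized weighted squared distance between sample and model moments. The candidate with the smallest value is selected. SMM-BIC uses $\kappa_T=\log T$.

**Assumption 2** *(i) $\kappa_T\to\infty$ and $\kappa_T=o(T)$. (ii) With probability tending to one, the eigenvalues of the weighting matrices lie in a fixed compact subset of $(0,\infty)$. (iii) Model moments are exact, or have simulation error $O_p(T^{-1/2})$ uniformly in the parameters.*

## 3 Distance from the Gaussian Copula

### 3.1 Existing Results

If $(X_1,X_2)$ is observed in levels, Kotlarski (1967) identifies both distributions in (1) up to location, provided the characteristic function does not vanish. A copula reveals $X$ only up to a monotone transformation, so this result does not apply.

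It is well known that pairs need not determine joint risk. Chen (2026) makes this point for co-failure probabilities, and the preprint arXiv:2612.45625 studies portfolio tail risk among log-concave laws with the same pair distributions. Examples exist within (1) as well. The bivariate Frank copula is radially symmetric (Frank 1979), and its frailty representation (Marshall & Olkin 1988) has the form (1) with a discrete factor and Gumbel errors. That model therefore shares its bivariate copula with its mirror image. Such examples do not tell us what happens in smooth additive families through the Gaussian model.

Slow rates caused by singular information are studied by Rotnitzky et al. (2000), by Dovonon, Hall & Kleibergen (2020) for moment conditions, and by Amengual, Bei & Sentana (2025), whose examples include Hermite expansions of the Gaussian copula. The result closest in form to ours is due to Hallin & Ley (2014). They show that $n^{-1/8}$ is the worst rate for the skewness parameter in univariate skew-symmetric families. In our case the trivariate model is identified at first order, and the singularity comes from restricting attention to pairs. To our knowledge, neither this singularity nor its order has been described before.

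### 3.2 A Family That Is Nearly Gaussian in Pairs

Let $h(P,P')=\|\sqrt{p}-\sqrt{p'}\|_2$ denote the Hellinger distance.

**Proposition 1** *For every $\rho\in(0,1)$ there are pairs $f^\delta$, $|\delta|\le\delta_0$, of positive log-concave densities, infinitely differentiable in $\delta$ and in their argument, that reduce to $f^0$ at $\delta=0$. Writing $C_N^\delta=C_N[f^\delta]$, the following hold as $\delta\to0$.*

*(i) $h(C_2^\delta,G_2^\rho)=O(\delta^4)$.*

*(ii) $h(C_2^\delta,C_2^{-\delta})=O(|\delta|^9)$.*

*(iii) For $u\in\mathbb R^3$,*

$$C_3^\delta(\Phi(u_1),\Phi(u_2),\Phi(u_3))=\Phi_3(u)-2\rho(1-\rho)\phi_3(u)\,\delta+O(\delta^2).$$

*(iv) For fixed $N$ and $\alpha\in(0,1)$, with $z_\alpha=\Phi^{-1}(\alpha)$ and $\sigma_N^2=\rho+(1-\rho)/N$,*

$$\mathrm{VaR}_\alpha(\delta)=\sigma_Nz_\alpha+\frac{\rho(1-\rho)(N-1)(N-2)}{3N^2\sigma_N^2}(z_\alpha^2-1)\,\delta+O(\delta^2).$$

The intuition is as follows. To first order, the factor and the errors receive third cumulants $\rho(2+\rho)\delta$ and $(1-\rho)(3+\rho)\delta$. For two variables, this has the same effect as applying $x\mapsto x+\delta x^2/2$ to each coordinate of a Gaussian pair, and ranks do not register such a change. For three variables the two effects differ. The proof continues the cancellation to higher orders.

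In the simulation design of DMW with $\rho=1/2$ and $N=10$, part (iv) gives $\mathrm{VaR}_{0.01}\approx-1.73+0.48\,\delta$.

### 3.3 The Exponent Four Is Sharp

Let $\mathcal B=(L^1\cap L^2)^2$. Let $\mathcal V\subset\mathcal B$ consist of the pairs whose components integrate to zero and are bounded by a multiple of $e^{-|z|}$. Let $\mathcal L\subset\mathcal V$ be spanned by the four derivatives of $f^0$ with respect to the locations and scales of its components.

**Definition 2** *A family of density pairs $f_\theta$, with $0\in\Theta\subset\mathbb R^p$, is regular if*

$$f_\theta=f^0+\sum_{1\le|a|\le4}\theta^av_a+o(|\theta|^4)\quad\text{in }\mathcal B,$$

*where all $v_a\in\mathcal V$ and the linear coefficients $v_1,\dots,v_p$ are linearly independent modulo $\mathcal L$.*

The last condition says that $\theta$ changes shapes at first order, which rules out artificial reparametrizations. The family $f^\delta$ is regular, and we write $v_*=\partial_\delta f^\delta|_{\delta=0}$.

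The families that DMW build from the skewed $t$ law of Hansen (1994) are also regular in $(\nu^{-1},\lambda)$, once the mode is shifted to zero. Their parameter derivatives are bounded by a polynomial times the density. Their linear coefficients are the normal density times a quartic or a multiple of $z|z|$.

**Proposition 2** *For every regular family there are finitely many points $a_1,\dots,a_r\in(0,1)^2$ such that*

$$D(\theta,\rho')=\max_k\big|C_2[f_\theta](a_k)-G_2^{\rho'}(a_k)\big|$$

*satisfies the following bounds, for all sufficiently small $\theta$ and all $\rho'\in[0,1]$.*

*(i) $D(\theta,\rho')\ge K|\theta|^4$.*

*(ii) For each fixed $q\in(0,1)$,*

$$D(\theta,\rho')+\big|C_3[f_\theta](q,q,q)-G_3^{\rho'}(q,q,q)\big|\ge K|\theta|.$$

*(iii) If $v_1,\dots,v_p$ are linearly independent modulo $\mathcal L+\mathbb Rv_*$, then $D(\theta,\rho')\ge K|\theta|$.*

By part (i), the distance in Proposition 1(i) has exact order $\delta^4$. By part (iii), $v_*$ is the only shape direction that pairs miss at first order.

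## 4 Consequences for Selection and Risk Measurement

### 4.1 Model and Moment Selection

**Corollary 1** *Suppose Assumptions 1 and 2 hold.*

*(i) Consider a finite list of candidates that use subsets of $r$ given pairwise moments. Suppose the list contains the one-parameter n-n model with all $r$ moments, and every other model has at least two parameters. If the data come from $f^{\delta_T}$ with $T\delta_T^8/\kappa_T\to0$, then (2) selects the n-n model with all moments with probability tending to one.*

*(ii) Let (2) choose between the n-n model and a regular family with a free loading, both fitted to the copula values at the points of Proposition 2. If the data come from $f_{\theta_T}$ with $\theta_T\to0$ and $T|\theta_T|^8/\kappa_T\to\infty$, the family is selected with probability tending to one.*

*(iii) If $N\ge3$ and the moment $C_3(q,q,q)$ is added in (ii), then $T|\theta_T|^2/\kappa_T\to\infty$ suffices.*

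For SMM-BIC, the worst-case pairwise threshold is thus $(\log T/T)^{1/8}$. Neither other pairwise moments nor a growing number of assets can improve it.

### 4.2 Other Procedures and Value-at-Risk

The obstacle is not specific to criterion (2). For $N\ge3$, some limit on precision is needed to state this, because the exact pairwise empirical copulas together encode all the ranks. We therefore consider

$$\tilde m_T=\hat m_T+\eta T^{-1/2}\xi, \tag{3}$$

where $\xi\sim N(0,I_r)$ is independent of the data and $\eta>0$ is fixed but arbitrarily small. SMM with a number of simulations proportional to $T$ introduces noise of the same order.

**Proposition 3** *Suppose Assumption 1 holds. Let either $\delta_T=o(T^{-1/8})$ and $\delta_T'=0$, or $\delta_T=o(T^{-1/18})$ and $\delta_T'=-\delta_T$. Consider samples from $f^{\delta_T}$ and $f^{\delta_T'}$ with the same margins.*

*(i) If $N=2$, the total variation distance between the laws of the full samples tends to zero.*

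*(ii) For any sequence of dimensions, the samples can be coupled so that*

$$\max_{i<j}\sqrt T\,E\|\hat C_{ij}-\hat C_{ij}'\|_\infty\to0.$$

*In particular, the total variation distance between the two laws of $\tilde m_T$ tends to zero.*

**Corollary 2** *Suppose Assumption 1 holds, with $N\ge3$ fixed and $z_\alpha^2\ne1$. For any measurable functions $\hat V_T$ of $\tilde m_T$ and any positive $e_T=o(T^{-1/18})$,*

$$\liminf_{T\to\infty}\ \sup_{|\delta|\le\delta_0}P_\delta\big(|\hat V_T-\mathrm{VaR}_\alpha(\delta)|>e_T\big)\ge\tfrac12 .$$

This holds even though the family and $\rho$ are known and only the scalar $\delta$ is unknown.

## 5 Conclusions

Near the Gaussian model, pairwise moments identify regular equi-dependence factor copula families at order at most four, and order four is attained. The order drops to one when the probability that three assets fall below a quantile together is added to suitable pairwise moments. This moment is as easy to simulate as ordinary quantile dependence.

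Two questions remain open. We do not know whether the exponent nine, and hence the rate $T^{-1/18}$, is the worst possible. Our sharpness result also covers only parametric families through the Gaussian model.

## References

Amengual, D., Bei, X. & Sentana, E. (2025), Hypothesis tests with a repeatedly singular information matrix, CEMFI Working Paper 2002, revised March 2025.

Andrews, D. W. K. & Lu, B. (2001), 'Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models', *Journal of Econometrics* **101**, 123–164.

arXiv:2612.45625, Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity, preprint.

Chen, J. (2026), When does combining language models help? A co-failure ceiling on routing, voting, and mixture-of-agents across 67 frontier models, arXiv:2606.27288.

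Cornish, E. A. & Fisher, R. A. (1938), 'Moments and cumulants in the specification of distributions', *Revue de l'Institut International de Statistique* **5**, 307–320.

Dovonon, P., Hall, A. R. & Kleibergen, F. (2020), 'Inference in second-order identified models', *Journal of Econometrics* **218**, 346–372.

Duan, F., Manner, H. & Wied, D. (2019), Model and moment selection in factor copula models, Working paper, November 11, 2019.

Frank, M. J. (1979), 'On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$', *Aequationes Mathematicae* **19**, 194–226.

Hallin, M. & Ley, C. (2014), 'Skew-symmetric distributions and Fisher information: The double sin of the skew-normal', *Bernoulli* **20**, 1432–1453.

Hansen, B. (1994), 'Autoregressive conditional density estimation', *International Economic Review* **35**, 705–730.

James, G. S. & Mayne, A. J. (1962), 'Cumulants of functions of random variables', *Sankhyā A* **24**, 47–54.

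Kiefer, J. (1961), 'On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm', *Pacific Journal of Mathematics* **11**, 649–660.

Kotlarski, I. (1967), 'On characterizing the gamma and the normal distribution', *Pacific Journal of Mathematics* **20**, 69–76.

Krupskii, P. & Genton, M. G. (2018), 'Linear factor copula models and their properties', *Scandinavian Journal of Statistics* **45**, 861–878.

Leonov, V. P. & Shiryaev, A. N. (1959), 'On a method of calculation of semi-invariants', *Theory of Probability and Its Applications* **4**, 319–329.

Marshall, A. W. & Olkin, I. (1988), 'Families of multivariate distributions', *Journal of the American Statistical Association* **83**, 834–841.

Mayer, A. & Wied, D. (2023), 'Estimation and inference in factor copula models with exogenous covariates', *Journal of Econometrics* **235**, 1500–1521.

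Oh, D. H. & Patton, A. J. (2013), 'Simulated method of moments estimation for copula-based multivariate models', *Journal of the American Statistical Association* **108**, 689–700.

Oh, D. H. & Patton, A. J. (2017), 'Modeling dependence in high dimensions with factor copulas', *Journal of Business & Economic Statistics* **35**, 139–154.

Rotnitzky, A., Cox, D. R., Bottai, M. & Robins, J. (2000), 'Likelihood-based inference with singular information matrix', *Bernoulli* **6**, 243–284.

van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

## A Proofs

We use three classical tools: Edgeworth series, polynomial normalizing transformations (Cornish & Fisher 1938), and expansions for cumulants of functions (James & Mayne 1962).

A *formal law* is a linear functional on polynomials that maps $1$ to $1$. It can be specified by arbitrary cumulants. For an exchangeable pair, $\mathrm{cum}_{n,j}$ denotes the joint cumulant of $j$ copies of the first coordinate and $n-j$ copies of the second. In model (1),

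$$\mathrm{cum}_{n,j}=\mathrm{cum}_n(Z)\quad(0<j<n),\qquad \mathrm{cum}_{n,0}=\mathrm{cum}_n(Z)+\mathrm{cum}_n(\epsilon). \tag{A.1}$$

Throughout, $\zeta$ has density $\phi_N$, and

$$\sigma_{n,j}=j\rho^{n-j}+(n-j)\rho^j .$$

### A.1 Matching Cumulants

Let $Y$ be a formal exchangeable pair with means zero, variances one and covariance $\rho$. Set $\mathrm{cum}_{n,j}(Y)=\delta^{n-2}y_{n,j}$ for $n=6,8,10$, where $y_{n,j}=y_{n,n-j}$, and let all other cumulants vanish. Put

$$\gamma(x)=\sum_{k\in\{1,2,3,4,8\}}g_k\delta^{k-1}\frac{x^k}{k!},\qquad g_1=g_2=1,\qquad X^*=(\gamma(Y_1),\gamma(Y_2)),$$

and set $g_k=0$ for all other $k$.

**Lemma 1** *The coefficients $g_3,g_4,g_8,y_{n,j}$ can be chosen as analytic functions of $(\rho,\delta^2)$ near $\delta=0$ so that, for each $n\le10$, $\mathrm{cum}_{n,j}(X^*)$ is the same for all $0<j<n$.*

**Proof** By Leonov & Shiryaev (1959), the joint cumulant of $n$ monomials is a sum over those partitions of their factors that connect all the monomials. Each partition contributes the product of the cumulants of its blocks. This is an algebraic identity, so it holds for formal laws.

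Represent a partition as a connected bipartite multigraph, with $n$ vertices for the monomials, $l$ vertices for the blocks, and $e$ edges for the factors. Blocks of size one contribute zero. Otherwise, the power of $\delta$ is

$$(e-n)+(e-2l)=n-2+2(e-n-l+1).$$

The last bracket is nonnegative, and it vanishes exactly for trees. Hence, for $n\ge2$,

$$\mathrm{cum}_{n,j}(X^*)=\delta^{n-2}k_{n,j}(\delta^2,g,y), \tag{A.2}$$

where $k_{n,j}$ is a polynomial that reduces to a sum over trees at $\delta=0$. In a tree, a monomial of degree $d$ has weight $g_d$, because the $d!$ assignments of its factors cancel $1/d!$.

Let $k^0_{n,j}$ be the contribution of the trees whose blocks all have size two. These are the ordinary labelled trees on $n$ vertices, $j$ of them marked. Each has weight $\prod_vg_{\deg v}$, times a factor $\rho$ for each edge between a marked and an unmarked vertex. In particular, the stars contribute $g_{n-1}\sigma_{n,j}$.

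Put $d_{n,j}=(k^0_{n,j}-k^0_{n,j+1})/\{\rho(1-\rho)\}$. Table 1 gives

$$\begin{aligned}
d_{4,1}={}&2(1+2\rho)+(3-\rho)g_3,\\
d_{5,1}={}&6(2+5\rho+\rho^2)+6(5+2\rho+\rho^2)g_3+(4+\rho-\rho^2)g_4,\\
d_{6,1}={}&72(1+3\rho+\rho^2)+24(12+12\rho+5\rho^2+\rho^3)g_3\\
&+30(2+\rho^2)g_3^2+4(18+11\rho-\rho^2+2\rho^3)g_4,\\
d_{6,2}={}&12(1+3\rho+3\rho^2+3\rho^3)+12(3+5\rho+11\rho^2+\rho^3)g_3\\
&+3(-3+17\rho-7\rho^2+3\rho^3)g_3^2+4(2+5\rho+5\rho^2-2\rho^3)g_4 .
\end{aligned}\tag{A.3}$$

By exchangeability, we must solve the 16 equations $k_{n,j}=k_{n,j+1}$, for $1\le j<\lfloor n/2\rfloor$ and $4\le n\le10$. Set $y_{10,0}=y_{10,1}=0$, and group the equations and unknowns as follows.

| Orders $n$ | 4 | 5 | 6, 7 | 8, 9 | 10 |
|---|---|---|---|---|---|
| Equations | 1 | 1 | 4 | 6 | 4 |
| Unknowns | $g_3$ | $g_4$ | $y_{6,0},\dots,y_{6,3}$ | $y_{8,0},\dots,y_{8,4},g_8$ | $y_{10,2},\dots,y_{10,5}$ |

At $\delta=0$, each group is affine in its own unknowns and does not involve later ones. We show that each linear part is invertible.

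For the first two groups this follows from (A.3), and the solutions are

$$g_3^0=-\frac{2(1+2\rho)}{3-\rho},\qquad g_4^0=\frac{6(4+11\rho+12\rho^2+5\rho^3)}{(3-\rho)(4+\rho-\rho^2)}. \tag{A.4}$$

For the last group, $k_{10,j}$ equals $y_{10,j}$ plus terms in earlier unknowns.

Now let $m\in\{6,8\}$ and $n=m+1$, and consider the homogeneous system. The equations of order $m$ give $y_{m,j}=a$ for $0<j<m$. Write $y_{m,0}=a+b$. A tree of order $n$ with a block of size $m$ consists of that block and one pendant vertex. For $1\le j\le m/2$, such trees contribute

$$\begin{aligned}
&j\{j-1+\rho(n-j)\}y_{m,j-1}+(n-j)\{n-j-1+\rho j\}y_{m,j}\\
&\qquad=a\{n(n-1)-2(1-\rho)j(n-j)\}+b\rho m\,\mathbf 1_{[j=1]} .
\end{aligned}$$

For $n=7$, equality at $j=2,3$ gives $a=0$. Equality at $j=1,2$ then gives $b=0$.

For $n=9$, the term $g_8\sigma_{9,j}$ is added. The weights $(1,-3,2)$ at $j=2,3,4$ annihilate both constants and $j(9-j)$, whereas

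$$\sigma_{9,2}-3\sigma_{9,3}+2\sigma_{9,4}=\rho^2(1-\rho)^3(7+3\rho-2\rho^2)>0 .$$

Thus $g_8=0$, and then $a=b=0$ as before.

The system therefore has a solution at $\delta=0$, with an invertible block triangular Jacobian. The analytic implicit function theorem completes the proof. ■

We also record the fact that will stop the cancellation in Proposition 1(i) at order four. Define

$$\Lambda(x_1,x_2,x_3)=(5+\rho+\rho^2-\rho^3)(x_2-x_3)-(4\rho-2\rho^2)(x_1-x_2).$$

This functional annihilates constant vectors and $(\sigma_{6,1},\sigma_{6,2},\sigma_{6,3})$. Substituting (A.4) into (A.3) gives

$$\Lambda(k^0_{6,\cdot})=-\frac{12\rho^2(1-\rho)^2(1+\rho)\,(56+76\rho+61\rho^2+40\rho^3+42\rho^4+12\rho^5+\rho^6)}{(3-\rho)(4+\rho-\rho^2)}<0. \tag{A.5}$$

For example, at $\rho=1/2$ we have $g_3^0=-8/5$, $g_4^0=126/17$, $d_{6,1}\approx323.506$ and $d_{6,2}\approx77.439$. Both sides of the equality in (A.5) are then approximately $-12.416$.

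### A.2 The Densities and Their Copulas

Use (A.1) and Lemma 1 to split the cumulants of $X^*$ of orders $n\le10$ into target cumulants for $Z$ and $\epsilon$. Assign the mean to $\epsilon$, and set the targets of higher order to zero.

Let $\Delta_n$ be the target for $Z$ minus the corresponding cumulant of $f_Z^0$. By (A.2), $\Delta_n=O(|\delta|^{\max(1,n-2)})$. Hence, as formal series in $\delta$,

$$\exp\Big\{\sum_{n\le10}\frac{\Delta_n}{n!}\Big(-\frac d{dz}\Big)^n\Big\}f_Z^0(z)=f_Z^0(z)\exp\Big\{\sum_{k\ge1}\delta^k\ell_k(z)\Big\},$$

where $\ell_k$ is a polynomial of degree at most $3k$. The left side has total mass one and the target cumulants. Define

$$f_Z^\delta(z)\ \propto\ f_Z^0(z)\exp\Big\{\sum_{k=1}^8\delta^k\ell_k(z)-\delta^{10}z^{30}\Big\}, \tag{A.6}$$

and define $f_\epsilon^\delta$ in the same way.

In the variable $w=|\delta|^{1/3}z$, the exponent in (A.6) is $-w^{30}$ plus a polynomial of degree at most 24 with bounded coefficients. It is therefore uniformly bounded above, and its second derivative in $z$ is at most $K|\delta|^{2/3}$. It follows that the densities are log-concave for small $\delta$. It also follows that each $\delta$-derivative of $f_Z^\delta/f_Z^0$ and $f_\epsilon^\delta/f_\epsilon^0$ is bounded by a polynomial in $z$, uniformly in $\delta$.

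We may thus expand under the integral sign. The normalizing constants are $1+O(|\delta|^9)$, and every cumulant matches its target up to $O(|\delta|^9)$. The cumulants of $X^*$ of order at least 11 are $O(|\delta|^9)$ by (A.2). Hence

$$E_\delta P(X_1,X_2)=EP(X^*)+O(|\delta|^9)\quad\text{for every polynomial }P. \tag{A.7}$$

Since $EX_i^*=\delta/2+O(\delta^2)$, $k^0_{3,1}=2\rho+\rho^2$ and $k^0_{3,0}=3$, the only first-order changes in the cumulants are

$$E\epsilon:\ \frac\delta2,\qquad \mathrm{cum}_3(Z):\ \rho(2+\rho)\delta,\qquad \mathrm{cum}_3(\epsilon):\ (1-\rho)(3+\rho)\delta. \tag{A.8}$$

Call a formal series $x+\sum_{k\ge1}\delta^kp_k(x)$ with polynomial coefficients a *near-identity map*. These maps form a group under composition. They act coordinatewise on formal laws with values in $\mathbb R[[\delta]]$, and we write $\chi_\#\mu$ for the image of $\mu$ under $\chi$.

**Lemma 2** *Fix $N$, and let $\tilde p_\delta$ be the density of the normal scores. There are polynomials $S_i$ such that, for every $k$,*

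$$\frac{\tilde p_\delta(u)}{\phi_N(u)}=1+\sum_{i=1}^k\delta^iS_i(u)+O(|\delta|^{k+1/2})\quad\text{uniformly on }|u|\le\log(1/|\delta|). \tag{A.9}$$

*The formal law $\mu(P)=E[P(\zeta)\{1+\sum_i\delta^iS_i(\zeta)\}]$ has standard normal margins. The Taylor series of the moments of $X$ are the moments of $\chi_\#\mu$, for a near-identity map $\chi$ that does not depend on $N$.*

**Proof** Call a function *expandable* if it has a polynomial expansion with remainder as in (A.9), to every order and on every window $|x|\le A\log(1/|\delta|)$. This class is closed under sums, products and substitution of an expandable map with leading term $x$. It is also closed under applying a smooth function near a constant leading term.

Let $p_\delta$ be the density of $X$, and let $p_{\delta,1}$ be its marginal density. Then

$$\frac{p_\delta(x)}{\phi_N(x)}=E_0\Big[\frac{f_Z^\delta}{f_Z^0}(Z)\prod_i\frac{f_\epsilon^\delta}{f_\epsilon^0}(x_i-Z)\,\Big|\,X=x\Big].$$

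The conditional law of $Z$ is normal, with linear mean and constant variance. So this ratio has polynomial Taylor coefficients, and its remainder at order $k$ is $O(|\delta|^{k+1}(1+|x|)^{M_k})$ on all of $\mathbb R^N$, for some $M_k$.

Integrate this expansion for $N=1$. Each coefficient of positive order has Gaussian mean zero, so its product with $\phi$ has a primitive equal to $\phi$ times a polynomial. The remainder also has mean zero and can be integrated over the nearer tail. Thus $F_\delta=\Phi+\phi\,\omega_\delta$, where $\omega_\delta$ is expandable with leading term zero.

Write $\chi_\delta(u)=F_\delta^{-1}(\Phi(u))=u+t$. Then $t$ solves

$$\int_0^te^{-us-s^2/2}\,ds+e^{-ut-t^2/2}\omega_\delta(u+t)=0 .$$

This equation can be solved order by order with polynomial coefficients. Truncation at order $k$ leaves a residual $O(|\delta|^{k+1/2})$ on the window. The $t$-derivative of the left side is $p_{\delta,1}(u+t)/\phi(u)$, which tends to one uniformly on the window for $|t|\le|\delta|^{1/4}$. Hence $\chi_\delta$ is expandable. Let $\chi$ be its series.

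With $x_i=\chi_\delta(u_i)$,

$$\frac{\tilde p_\delta(u)}{\phi_N(u)}=\frac{p_\delta(x)}{\phi_N(x)}\,\frac{\phi_N(x)}{\phi_N(u)}\prod_i\frac{\phi(u_i)}{\phi(x_i)}\,\frac{\phi(x_i)}{p_{\delta,1}(x_i)} .$$

Each factor is expandable with leading term one, which proves (A.9).

Every $U_i$ is exactly standard normal, so the complement of the window has probability $O(|\delta|^k)$ for all $k$. The moments of $X$ and $U$ are bounded uniformly in $\delta$. By the Cauchy–Schwarz inequality, the complement does not affect the expansion of any moment. Integrating $P(U_i)$ and $P(\chi_\delta(U_1),\dots,\chi_\delta(U_N))$ over the window gives the remaining claims. ■

All coefficients above depend smoothly on $\rho$, and all dominating polynomials can be chosen locally uniformly in $\rho$. The expansions therefore hold locally uniformly in $\rho$.

### A.3 Proof of Proposition 1

**Proof** We first note a uniqueness property. If two near-identity maps send $N(0,1)$ to the same formal law modulo $\delta^m$, then they agree modulo $\delta^m$. Indeed, their first nonzero difference $d$, if it had order below $m$, would satisfy $E[P'(\zeta_1)d(\zeta_1)]=0$ for all polynomials $P$. This forces $d=0$.

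Take $N=2$. Let $\nu$ be the formal law of $Y$, and put $\psi=\gamma^{-1}\circ\chi$. By (A.7) and Lemma 2,

$$\psi_\#\mu\equiv\nu\pmod{\delta^9}.$$

The law $\nu$ is even in $\delta$ and Gaussian modulo $\delta^4$, and $\mu$ has standard normal margins. By the uniqueness property, $\psi$ is even in $\delta$ modulo $\delta^9$ and equals the identity modulo $\delta^4$. Consequently $\mu\equiv(\psi^{-1})_\#\nu$ is even modulo $\delta^9$ and Gaussian modulo $\delta^4$. A polynomial orthogonal to all polynomials is zero, so

$$S_1=S_2=S_3=S_5=S_7=0\quad(N=2),\qquad \chi\equiv\gamma\pmod{\delta^4}. \tag{A.10}$$

On the window, the ratios in (A.9) eventually exceed $1/4$, and $|\sqrt a-\sqrt b|\le|a-b|$ for $a,b\ge1/4$. The complement of the window is negligible to all orders. Using (A.9) with $k=4$ and $k=9$ proves (i) and (ii).

For general $N$, compare the terms of order $\delta$ in the cumulant generating function of $X$. Use (A.8) on one side, and Lemma 2 with $\chi(x)\equiv x+\delta x^2/2$ on the other:

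$$\frac12\sum_is_i+\frac{\rho(2+\rho)}6\Big(\sum_is_i\Big)^3+\frac{(1-\rho)(3+\rho)}6\sum_is_i^3=\frac12\sum_is_i\{1+(\Sigma s)_i^2\}+ES_1(\zeta+\Sigma s).$$

Since $(\Sigma s)_i=(1-\rho)s_i+\rho\sum_js_j$, this simplifies to

$$ES_1(\zeta+\Sigma s)=2\rho(1-\rho)\sum_{i<j<k}s_is_js_k .$$

By uniqueness of Laplace transforms,

$$\tilde p_\delta=\phi_N-2\rho(1-\rho)\,\delta\sum_{i<j<k}\partial_i\partial_j\partial_k\phi_N+O(\delta^2)\quad\text{in }L^1 .$$

Integrating over an orthant gives (iii). Integrating over a half-space gives, uniformly in $z$,

$$P_\delta\Big(\frac1N\sum_iU_i\le\sigma_Nz\Big)=\Phi(z)-\delta\,\frac{2\rho(1-\rho)\binom N3}{N^3\sigma_N^3}(z^2-1)\phi(z)+O(\delta^2).$$

Inverting this expansion gives (iv). ■

### A.4 Proof of Proposition 2

For $f\in\mathcal B$, let $F_\epsilon(x)=\int_{-\infty}^xf_\epsilon$ and

$$H(x_1,\dots,x_N)=\int\prod_iF_\epsilon(x_i-z)f_Z(z)\,dz.$$

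The case $N=1$ defines $F$. These maps are $C^1$ in $(f,x)$. This follows from multilinearity, continuity of translations in $L^2$, and the bound $|F_\epsilon(x)-F_\epsilon(x')|\le\|f_\epsilon\|_2|x-x'|^{1/2}$.

Apply the implicit function theorem to $F(x_i)=\Phi(u_i)$. For each fixed $u$, it shows that the map $f\mapsto C_N[f](\Phi(u_1),\dots,\Phi(u_N))$ extends to a $C^1$ function near $f^0$ in $\mathcal B$. For $N=2$, its derivative in the direction $v\in\mathcal V$ is

$$(Lv)(u)=\dot H(u)+\sum_{i=1}^2w(u_i)\,\partial_i\Phi_2(u),\qquad w=-\dot F/\phi,$$

where dots denote derivatives in the direction $v$. With $S_4$ as in Lemma 2 for $N=2$, put

$$Q(u)=\int_{-\infty}^{u_1}\int_{-\infty}^{u_2}S_4\,\phi_2 .$$

Let $\mathcal K\subset\mathcal V$ be spanned by $v_*$, the two location derivatives of $f^0$, and its derivative under a common rescaling. By (A.8), this space has dimension four. By Proposition 1(i) and the invariance of copulas, $L\mathcal K=0$.

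**Lemma 3** *If $v\in\mathcal V$, $b\in\mathbb R$ and $Lv+bQ=0$ on $\mathbb R^2$, then $b=0$ and $v\in\mathcal K$.*

**Proof** Define

$$A(s)=e^{-\rho s^2/2}\!\int e^{sz}v_Z,\qquad B(s)=e^{-(1-\rho)s^2/2}\!\int e^{sz}v_\epsilon,\qquad W(s)=e^{-s^2/2}\!\int e^{sz}w\phi .$$

These functions are analytic near zero, because $v$ and $w\phi=-\dot F$ decay exponentially. Also $A(0)=B(0)=0$. Put $R(s,t)=ES_4(\zeta+\Sigma(s,t)')$.

Apply $\partial_1\partial_2$ to $Lv+bQ=0$, take Laplace transforms, and divide by the transform of $\phi_2$. This gives

$$A(s+t)+B(s)+B(t)+bR(s,t)=sW(s+\rho t)+tW(t+\rho s). \tag{A.11}$$

With $R_{n,j}=\partial_s^j\partial_t^{n-j}R(0,0)$, it follows that

$$A^{(n)}(0)+bR_{n,j}=W^{(n-1)}(0)\,\sigma_{n,j},\qquad 0<j<n. \tag{A.12}$$

Applying $\Lambda$ at $n=6$ yields $b\,\Lambda(R_{6,\cdot})=0$.

We now show that $\Lambda(R_{6,\cdot})\ne0$. Let

$$\gamma^0(x)=x+\delta x^2/2+g_3^0\delta^2x^3/6+g_4^0\delta^3x^4/24.$$

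By (A.10), $\chi\equiv\gamma^0+\delta^4w_4$ modulo $\delta^5$, for some polynomial $w_4$. Put $W_4(s)=Ew_4(\zeta_1+s)$. By Lemma 2, the cumulant generating function of $(X_1,X_2)$ equals, modulo $\delta^5$, that of $(\gamma^0(\zeta_1),\gamma^0(\zeta_2))$ plus

$$\delta^4\{R(s,t)+sW_4(s+\rho t)+tW_4(t+\rho s)\}.$$

Hence, for $j=1,2,3$,

$$\mathrm{cum}_{6,j}(X)\equiv\delta^4\{k^0_{6,j}+R_{6,j}+W_4^{(5)}(0)\,\sigma_{6,j}\}\pmod{\delta^5}.$$

By (A.1), the left side does not depend on $j$. Therefore $\Lambda(R_{6,\cdot})=-\Lambda(k^0_{6,\cdot})$, which is positive by (A.5). Thus $b=0$.

For $n\ge4$, we have $\rho+\rho^{n-1}\ge2\rho^{n/2}\ge2\rho^{n-2}$ and $(n-2)\rho>(n-2)\rho^2$. Adding these gives $\sigma_{n,1}>\sigma_{n,2}$. Equation (A.12) now forces $W$ to be a polynomial of degree at most two.

Given $W$, (A.12) determines $A$ except for $A'(0)$. Then (A.11) at $t=0$ determines $B$, and $(A,B)$ determines $v$. So the kernel of $L$ in $\mathcal V$ has dimension at most four, and it equals $\mathcal K$. ■

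**Proof of Proposition 2** Include $(1/2,1/2)$ among the points. There, $G_2^{\rho'}$ equals $1/4+\arcsin(\rho')/(2\pi)$, while $C_2[f_\theta]$ differs from $G_2^\rho$ by $O(|\theta|)$. For a sufficiently large $M$, all three bounds therefore hold when $|\rho'-\rho|>M|\theta|$. Assume from now on that $|\rho'-\rho|\le M|\theta|$.

Let $f^{\rho',\tau,\delta}$ be the pair (A.6) constructed at correlation $\rho'$, with two shifts and a common rescaling indexed by $\tau\in\mathbb R^3$. This is a smooth map into $\mathcal B$, and its copula does not depend on $\tau$. Its Taylor coefficients of positive order at $(\rho,0,0)$ lie in $\mathcal V$, and its $(\tau,\delta)$-derivatives there form a basis of $\mathcal K$.

Let $V$ be the finite-dimensional span of the Taylor coefficients of orders one to four of this map and of $f_\theta$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal K$, and put $V_0=V\cap\ker\Pi$. By Lemma 3, the map $(v,b)\mapsto Lv+bQ$ is injective on $V_0\times\mathbb R$. Hence there are finitely many points $u^{(k)}$ with

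$$\max_k|(Lv+bQ)(u^{(k)})|\ge K(\|v\|+|b|),\qquad v\in V_0,\ b\in\mathbb R. \tag{A.13}$$

Take their coordinatewise images under $\Phi$ as the remaining points.

By the implicit function theorem, there is $(\tau,\delta)=O(|\theta|)$ such that $d=f_\theta-f^{\rho',\tau,\delta}$ satisfies $\Pi d=0$. Expanding both families to order four and applying $I-\Pi$ gives

$$d=d_0+o(|\theta|^4),\qquad d_0\in V_0.$$

The first-order expansions show that $\sum_i\theta_iv_i-d_0-\delta v_*$ lies within $o(|\theta|)$ of $\mathcal L$. Regularity therefore gives

$$|\theta|\le K(\|d_0\|+|\delta|). \tag{A.14}$$

Under the condition in (iii), the same argument gives $|\theta|\le K\|d_0\|$.

The copula values are $C^1$ in $f$, and (A.9) holds locally uniformly in the correlation. Using (A.10), we obtain at each selected point

$$C_2[f_\theta]-G_2^{\rho'}=Ld_0+\delta^4Q+o(\|d_0\|+|\theta|^4).$$

By (A.13),

$$D(\theta,\rho')\ge K(\|d_0\|+\delta^4)-o(|\theta|^4). \tag{A.15}$$

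Together with (A.14) and its variant, this proves (i) and (iii).

For (ii), put $u=\Phi^{-1}(q)(1,1,1)'$. Proposition 1(iii) and the $C^1$ property give

$$(C_3[f_\theta]-G_3^{\rho'})(q,q,q)=-2\rho(1-\rho)\phi_3(u)\,\delta+O(\|d_0\|)+o(|\theta|).$$

Combined with (A.15), this bounds $\|d_0\|+|\delta|$ by a constant times the left side of (ii), plus $o(|\theta|)$. Now apply (A.14). ■

### A.5 Proof of Corollary 1

**Proof** Let $\hat H$ be the empirical distribution function of $T$ draws from a copula $C$ of dimension two or three, and let $\hat C$ be the empirical copula. Copulas are Lipschitz, so $\|\hat C-C\|_\infty\le4\|\hat H-C\|_\infty$. Kiefer (1961) gives $P(\sqrt T\|\hat H-C\|_\infty>x)\le Ke^{-x^2}$ for all $C$ and $T$. Hence

$$\sup_{C,T}\ T\,E\|\hat C-C\|_\infty^2<\infty. \tag{A.16}$$

The averaged sample moments are thus within $O_p(T^{-1/2})$ of their population values, uniformly in $N$ and $f$.

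(i) By Proposition 1(i), the n-n model with all moments has $J=O_p(1+T\delta_T^8)=o_p(\kappa_T)$. Its criterion is $-(r-1)\kappa_T+o_p(\kappa_T)$. Every other candidate has criterion at least $-(r-2)\kappa_T$.

(ii) The true family has $J=O_p(1)$. By Proposition 2(i), the n-n model has $\sqrt J\ge K\sqrt T|\theta_T|^4-O_p(1)$, so $J/\kappa_T\to\infty$ in probability. The penalties differ by only $p\kappa_T$.

(iii) Repeat the argument for (ii) with Proposition 2(ii). ■

### A.6 Proof of Proposition 3

**Proof** Write $C=C_2^{\delta_T}$ and $C'=C_2^{\delta_T'}$. In both cases, Proposition 1 gives $\sqrt T\,h(C,C')\to0$. This quantity bounds the total variation distance between the product measures, which proves (i). It also shows that $\sqrt T\|C-C'\|_\infty\to0$.

For (ii), generate the factors and errors of both samples by applying their quantile functions to the same independent uniform variables. The joint law of the two versions of a pair of columns then depends neither on the pair nor on $N$. So it suffices to treat the pair $(1,2)$.

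Let $\hat H,\hat H'$ be the empirical distribution functions of the probability integral transforms. Put $\mathbb G_T=\sqrt T(\hat H-C)$ and $\mathbb G_T'=\sqrt T(\hat H'-C')$. Under the coupling, $F_\delta(X_i)$ converges almost surely as $\delta\to0$. Hence, for each fixed $x$, the variance of $\mathbb G_T(x)-\mathbb G_T'(x)$ tends to zero.

Empirical processes indexed by orthants are asymptotically equicontinuous in the variance semimetric, uniformly over the underlying law (van der Vaart & Wellner 1996, Theorems 2.8.2 and 2.8.3). For copulas, the square of this semimetric is at most $|x-x'|_1$. Approximation on a finite grid therefore gives

$$\sup_{|x-x'|_1\le t_T}|\mathbb G_T(x)-\mathbb G_T'(x')|\to_p0\qquad\text{whenever }t_T\to_p0. \tag{A.17}$$

Write $\hat C(u)=\hat H(a)$ and $\hat C'(u)=\hat H'(a')$, where $a,a'$ are the vectors of marginal empirical quantiles at $u$. Uniformly in $u$, we have $|a-a'|_1\to_p0$ and

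$$\sqrt T(a_1-u_1)=-\mathbb G_T(a_1,1)+O(T^{-1/2}).$$

The corresponding relations hold for $a_2$, $a_1'$ and $a_2'$. So (A.17) gives $\sqrt T\sup_u|a-a'|_1\to_p0$. Consequently,

$$\sqrt T|\hat C(u)-\hat C'(u)|\le|\mathbb G_T(a)-\mathbb G_T'(a')|+\sqrt T|a-a'|_1+\sqrt T\|C-C'\|_\infty$$

tends to zero in probability, uniformly in $u$. By (A.16), the supremum also converges in mean.

Since $\Gamma$ is Lipschitz, $\sqrt T\,E|\hat m_T-\hat m_T'|\to0$. Conditioning on both samples shows that the total variation distance between the two laws of (3) is at most

$$\frac{\sqrt T\,E|\hat m_T-\hat m_T'|}{\eta\sqrt{2\pi}}\to0 .\qquad■$$

### A.7 Proof of Corollary 2

**Proof** The coefficient of $\delta$ in Proposition 1(iv) is nonzero. Take $\delta_T=Me_T$, with $M$ so large that eventually

$$|\mathrm{VaR}_\alpha(\delta_T)-\mathrm{VaR}_\alpha(-\delta_T)|>2e_T.$$

The two events that $\hat V_T$ lies within $e_T$ of these values are disjoint. By Proposition 3(ii), their probabilities under $\delta_T$ and $-\delta_T$, respectively, sum to at most $1+o(1)$. One of the two error probabilities is therefore at least $1/2-o(1)$. ■

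## B Tables

Table 1: Trees contributing to $k^0_{n,j}$

| $n$ | Shape | Count | Weight | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|---|---|---|
| 4 | path | 12 | 1 | (2,2) | (2,2,2) | |
| 4 | star | 4 | $g_3$ | (3,0,1) | (0,6) | |
| 5 | path | 60 | 1 | (2,3) | (2,3,4,1) | |
| 5 | legs 1,1,2 | 60 | $g_3$ | (3,1,1) | (1,5,3,1) | |
| 5 | star | 5 | $g_4$ | (4,0,0,1) | (0,6,4) | |
| 6 | path | 360 | 1 | (2,4) | (2,4,6,3) | (2,4,8,4,2) |
| 6 | legs 1,1,3 | 360 | $g_3$ | (3,2,1) | (1,6,6,1,1) | (2,4,6,8) |
| 6 | legs 1,2,2 | 360 | $g_3$ | (3,2,1) | (2,4,6,3) | (0,8,6,4,2) |
| 6 | two vertices of degree 3 | 90 | $g_3^2$ | (4,0,2) | (0,10,0,5) | (2,0,16,0,2) |
| 6 | legs 1,1,1,2 | 120 | $g_4$ | (4,1,0,1) | (1,6,6,1,1) | (0,6,8,6) |

Note: "Count" is the number of labelled trees of the given shape. "Legs" are the lengths of the paths leaving the single branch vertex. $P_j$ is the sum of $\rho^{e(A)}$ over all sets $A$ of $j$ vertices, where $e(A)$ is the number of edges leaving $A$. The entries list the coefficients of $\rho,\rho^2,\dots$. Then $k^0_{n,j}=\sum\text{Count}\times\text{Weight}\times P_j/\binom nj$. The star on six vertices is omitted because its weight is $g_5=0$.
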